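\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}

\title{Differentially private exact inference for adjusted ratio statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Odds ratios and rate ratios are usually reported after adjusting for strata, matched sets, studies, or individuals. The nuisance parameters can then be nearly as numerous as the records, and the classical remedy is exact conditional inference, as in Fisher's test. This appears to conflict with differential privacy, because the margins on which one conditions are themselves private. We show that, for a large class of models, conditioning requires no privacy budget of its own: one record moves the entire conditional distribution of the test statistic, relative to its observed value, by at most one. The class includes stratified $2\times2$ tables, two-way Poisson tables, and the Rasch, Bradley--Terry--Luce, and $\beta$-models, with arbitrary designs. We obtain an $\eps$-differentially private test of exact size whose power against a log-ratio effect $\tau$ is within $\tau/\eps$ of the best non-private unbiased test, at every sample size. On stratified tables it is uniformly at least as powerful as every unbiased $(\eps/2)$-private test. We also construct an $\eps$-differentially private confidence interval with guaranteed finite-sample coverage. When the non-private standard error $\sigma$ is small, its endpoints are within $O(\sigma^2/\eps)$ of the classical exact endpoints. None of our bounds depends on the number or the values of the nuisance parameters.
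\end{abstract}

\section{Introduction}
Many of the ratio statistics that one would like to publish under differential privacy (DP)~\cite{DMNS} are \emph{adjusted} ratios. A case-control study reports an odds ratio within matched sets, a disease registry reports a rate ratio within age groups and regions, and a meta-analysis compares two treatments through a network of trials. For an unadjusted ratio of two counts, Shoham and Ligett~\cite{SL25} showed that adding noise to the counts works well. They also drew a broader lesson: privacy does serious damage to a ratio only if sampling error has already made it unreliable. We ask whether this remains true after adjustment, and whether it can be made a finite-sample guarantee.

Noisy counts no longer suffice here. An adjusted ratio can be estimated very precisely from a table in which every cell is tiny, and noise in every cell then dominates the sampling error (Claim~\ref{clm:counts}). Without privacy, such tables are analyzed by conditioning on their margins, which removes the nuisance parameters exactly and yields uniformly most powerful unbiased (UMPU) tests~\cite{LR}. But the conditional distribution is a complicated function of all the margins, and a single record can change which tables are compatible with them.

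In this work we show that the conditional distribution is nevertheless no more sensitive than a single count (Section~\ref{sec:sens}). The reason is algebraic. Any positive combination of the generating functions of two neighboring datasets is the generating function of a third dataset. All of these functions have only real zeros, and this ties together the zeros of the first two.

As a consequence, a fully private analyst can match one who sees all the margins in the clear and receives only the test statistic with noise. We prove this for tests (Section~\ref{subsec:test}) and, up to a constant factor in the budget, for confidence intervals (Section~\ref{subsec:CI}). Even for a single $2\times2$ table this gives a new result: the ``semi-private'' power bound of Awan and Vadhan~\cite{AV} is met by a fully private test with twice the budget, and in general by no test with less.

The lesson of~\cite{SL25} thus takes a quantitative form for adjusted ratios: the error due to privacy is of the order of the sampling \emph{variance} divided by $\eps$. We show (Section~\ref{subsec:connection}) that this order is optimal around every dataset with a small standard error, and that some restriction on the model is necessary.

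\subsection{Related work}
Confidence intervals for unadjusted ratios of noisy counts were given in~\cite{Lin,SL25,SL26}, with asymptotic coverage. Awan and Slavkovi\'c~\cite{AS} found the uniformly most powerful private test for a binomial proportion, where there is no nuisance parameter. We use their noise distribution and their comparison argument.

The closest work is that of Awan and Vadhan~\cite{AV}. They show that a UMPU private test for two proportions does not exist in general. They then derive a UMPU test under a weakened privacy requirement. That test uses the exact total number of cases, and they treat it as a benchmark; the fully private test they propose has asymptotic guarantees. Cho and Awan~\cite{CA} obtain a UMPU test for an odds ratio when the margins are published. Our procedures protect the margins.

Kim and Schrab~\cite{KS} privatize permutation tests by observing that a quantile of the permutation distribution has low sensitivity, and we use the same observation. In their setting, neighboring datasets are coupled by applying the same permutation to both. That coupling is unavailable for a null odds ratio other than one, which confidence intervals require, and for models such as the Rasch model. Theorem~\ref{thm:sens} supplies a replacement. Finite-sample private tests are also known for Fisher's sharp null~\cite{FRT} and through subsample-and-aggregate~\cite{ToT}.

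For models with many parameters, Karwa and Slavkovi\'c~\cite{KSl} study the $\beta$-model and Xia and Gu~\cite{XG} study Bradley--Terry rankings, with asymptotic inferential guarantees. Asi, Duchi, and Talwar~\cite{ADT} privately estimate one coordinate of a generalized linear model, once the sample is large enough relative to the dimension and the Hessian. We require no such condition, but treat a narrower class of models.

Our algebraic tools are classical. Zero-free half-planes were developed in~\cite{HL,COSW}; see~\cite{Wagner} for a survey. Kou and Ying~\cite{KY} used the real zeros of the hypergeometric generating function to analyze $2\times2$ tables. The link between real-rooted positive combinations and interlacing appears in~\cite{Fell,CS}. Our contribution on this side is the observation that neighboring datasets always satisfy that hypothesis.

\section{Preliminaries}\label{sec:prelim}

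\subsection{An adjusted ratio}
We treat all our examples as instances of one model, in which each record is a choice among weighted options.

\begin{definition}[Choice model]\label{def:model}
The options are $J=\{\pm1,\dots,\pm k\}$. A record is a pair $(w,y)$ of a weight vector $w\in[0,\infty)^J$ and an outcome $y\in J$ with $w_y>0$. A dataset is a finite collection $D=\{(w_i,y_i)\}_{i=1}^n$, and its \emph{design} is $W=\{w_i\}_{i=1}^n$. Given the design and a parameter $\eta\in\R^k$, extended by $\eta_{-j}=-\eta_j$, the outcomes are independent with
\[
\prob(y_i=j)=\frac{w_{ij}e^{\eta_j}}{\sum_{l\in J}w_{il}e^{\eta_l}} .
\]
The ratio of interest is $e^\theta$, where $\theta=\eta_1-\eta_{-1}$. The nuisance parameters are $\eta_2,\dots,\eta_k$.
\end{definition}

Unless stated otherwise, the weights in the following examples are $1$ on the options named and $0$ elsewhere.
\begin{itemize}
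\item \textbf{Stratified odds ratio.} Label the strata $2,\dots,k$. An exposed individual in stratum $s$ chooses between $+1$ (case) and $s$ (non-case), and an unexposed one between $-1$ (case) and $s$. Every stratum has a free baseline risk, and $e^\theta$ is the common odds ratio. This is the setting of the Fisher, McNemar, and Cochran--Mantel--Haenszel tests.
\item \textbf{Adjusted rate ratio.} The number of cases in stratum $s$ and exposure group $j$ is Poisson with mean $w_{sj}e^{a_s+\eta_j}$, where the $w_{sj}\ge0$ are known. Each case is a record $(w_s,j)$, and conditioning on the design removes the $a_s$. Label the two groups being compared $\pm1$ and the rest $2,\dots,k$. Only differences between the $\eta_j$ matter, so the constraint $\eta_{-1}=-\eta_1$ costs nothing.
\item \textbf{Comparison networks.} The same labeling gives the Bradley--Terry--Luce model with arbitrary comparison sets. It includes the Rasch model, where persons are compared with items, and fixed-effect network meta-analysis, where a patient's log-odds are $\eta_{\rm treatment}-\eta_{\rm study}$.
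\item \textbf{The $\beta$-model.} A pair of vertices $u<v$ chooses between $u$ (edge) and $-v$ (no edge), so the odds of an edge are $e^{\eta_u+\eta_v}$.
\end{itemize}
The relative risk of two binomials with fixed sizes, studied in~\cite{SL25}, is not a natural exponential-family parameter and is not covered. Its Poisson counterpart is the second example.

\subsection{Differential privacy}
We write $D\sim D'$ if one dataset is obtained from the other by adding a record, or by changing the outcome of a record. Thus the design and the sample size are protected along with the outcomes. Replacing an entire record takes two such steps. In the $\beta$-model, changing an outcome adds or removes an edge.

\begin{definition}[Differential privacy~\cite{DMNS}]
An algorithm $\mathcal M$ is $\eps$-DP if $\prob(\mathcal M(D)\in E)\le e^\eps\,\prob(\mathcal M(D')\in E)$ for every event $E$ and every pair $D\sim D'$.
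\end{definition}

We identify a test with its rejection probability $\psi(D)\in[0,1]$. It is $\eps$-DP exactly when $\psi(D')\le\Psi_\eps(\psi(D))$ for all $D\sim D'$, where
\[
\Psi_\eps(p)=\min\{e^\eps p,\ 1-e^{-\eps}(1-p)\}.
\]
We use two noise distributions. The Laplace distribution $\Lap(1/\lambda)$ has density $\frac\lambda2e^{-\lambda|u|}$. The Tulap distribution~\cite{AS} with parameter $\eps$ has density proportional to $e^{-\eps|\lfloor u+1/2\rfloor|}$. Appendix~\ref{App:background} lists the standard facts that our proofs use.

\subsection{Properties of the conditional distribution}
For $1\le j\le k$ let $S_j=\#\{i:y_i=j\}-\#\{i:y_i=-j\}$. We call $T=S_1/2$ the \emph{statistic} and $M=(W,S_2,\dots,S_k)$ the \emph{margins}. The likelihood is proportional to
\[
\prod_i w_{iy_i}\cdot\exp\Big(\theta T+\sum_{j\ge2}\eta_jS_j\Big),
\]
so the law of the outcomes given $M$ depends only on $\theta$. For a fixed dataset $D$, draw $T^*$ from the law of the statistic given $M(D)$ under $\theta$, and set
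\[
\Delta_{D,\theta}=T^*-T(D),\qquad \mu_D(\theta)=\E\,\Delta_{D,\theta},\qquad V_D(\theta)=\var(\Delta_{D,\theta}).
\]
Since $\sum_jS_j\equiv n\pmod2$, the variable $\Delta_{D,\theta}$ is an integer. For stratified tables, it is the number of exposed cases in a random table with the observed margins, minus the observed number.

The non-private \emph{conditional estimate} $\hth$ is the solution of $\mu_D(\hth)=0$, when there is a unique one. Its \emph{standard error} is $\sigma=V_D(\hth)^{-1/2}$. The \emph{classical exact interval} at level $1-\alpha$ has endpoints
\[
\sup\{\theta:\prob(\Delta_{D,\theta}\ge0)\le\alpha/2\}\qquad\text{and}\qquad\inf\{\theta:\prob(\Delta_{D,\theta}\le0)\le\alpha/2\}.
\]

\begin{definition}[Exact size]
A test of $\theta\le\theta_0$ has exact size $\alpha\in(0,1)$ on a design if it rejects with probability $\alpha$ whenever $\theta=\theta_0$, for all values of the nuisance parameters.
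\end{definition}

By continuity of the power function, every unbiased level-$\alpha$ test has exact size $\alpha$. All statements about size, power, and coverage are conditional on the design.

\subsection{Other methods for private adjusted ratios}
The natural extension of~\cite{SL25} is to perturb every count and post-process. For sparse tables this cannot succeed, whatever the post-processing.

\begin{claim}[Noisy counts on matched pairs]\label{clm:counts}
Consider $K$ strata, each with one exposed and one unexposed individual. Suppose each of the $2K$ case counts is released with independent $\Lap(1/\eps)$ noise. Let the unexposed risks be $1/2$. Then for one of the values $\theta\in\{0,2/(\eps\sqrt K)\}$, any given estimator based on the noisy counts errs by at least $1/(\eps\sqrt K)$ with probability at least $0.3$.
\end{claim}

The proof is in Appendix~\ref{App:missing}. Here $\sigma\approx\sqrt{8/K}$ for large $K$, so the error remains of order $\sigma/\eps$ however large the study is. The methods below have total error of order $\sigma+\sigma^2/\eps$.

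\section{The sensitivity of a conditional distribution}\label{sec:sens}

Our results rest on the following theorem.

\begin{theorem}[Conditioning has sensitivity one]\label{thm:sens}
For all $D\sim D'$ and all $\theta\in\R$, the variables $\Delta_{D,\theta}$ and $\Delta_{D',\theta}$ can be coupled so that
\[
|\Delta_{D,\theta}-\Delta_{D',\theta}|\le1\quad\text{with probability one.}
\]
Moreover, $|V_D(\theta)-V_{D'}(\theta)|\le1/2$.
\end{theorem}

We prove it through generating functions. Take variables $z_1,\dots,z_k$, put $z_{-j}=1/z_j$, and define
\[
P_D(z)=\prod_{i=1}^n\frac{\sum_{j\in J}w_{ij}z_j}{z_{y_i}} .
\]
Expanding the product gives one term $\prod_iw_{iy_i^*}\prod_{j=1}^kz_j^{S_j^*-S_j}$ for each outcome vector $y^*$, where $S^*$ denotes its totals. The terms free of $z_2,\dots,z_k$ are those with the observed margins. They sum to $f_D(z_1^2)$, where $f_D$ is a Laurent polynomial with nonnegative coefficients, and
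\begin{equation}\label{eq:pgf}
\E\,\zeta^{\Delta_{D,\theta}}=f_D(e^\theta\zeta)/f_D(e^\theta).
\end{equation}
The term $y^*=y$ shows that $f_D\not\equiv0$. The first step is a standard application of the half-plane property.

\begin{claim}\label{clm:real}
For every dataset $D$, the function $f_D$ has no zeros in $\Omega=\mathbb C\setminus(-\infty,0]$.
\end{claim}
\begin{proof}
The half-plane $H=\{\operatorname{Re}z>0\}$ is closed under inversion and under positive combinations. Hence the polynomial $(z_1\cdots z_k)^{2n}P_D(z)$ has no zeros in $H^k$. For each $j\ge2$, differentiate it $2n$ times in $z_j$ and then set $z_j=0$. The result is a positive multiple of $z_1^{2n}f_D(z_1^2)$. It is not identically zero, so by Fact~\ref{fact:stable} it has no zeros in $H$. Squaring maps $H$ onto $\Omega$.
\end{proof}

We can therefore write $f_D(\zeta)=C\zeta^m\prod_{l=1}^d(\zeta+x_l)$ with $C>0$, $m\in\mathbb Z$, and all $x_l>0$. By~\eqref{eq:pgf},
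\begin{equation}\label{eq:bern}
\Delta_{D,\theta}\overset{d}{=}m+\sum_{l=1}^dB_l,\qquad B_l\sim\mathrm{Bernoulli}(p_l)\text{ independent},\qquad p_l=\frac{e^\theta}{e^\theta+x_l}.
\end{equation}
Since $dp_l/d\theta=p_l(1-p_l)$, we also have
\begin{equation}\label{eq:selfc}
\mu_D'=V_D,\qquad |V_D'|\le V_D .
\end{equation}
For $x>0$, define the counting function $\nu_D(x)=m+\#\{l:x_l\le x\}$.

\begin{claim}\label{clm:interlace}
If $D\sim D'$, then $|\nu_D(x)-\nu_{D'}(x)|\le1$ for all $x>0$.
\end{claim}
\begin{proof}
Let $b>0$. If $D'$ is $D$ with the record $(w,y)$ added, then
\[
P_D+bP_{D'}=P_D\cdot\frac{z_y+b\sum_jw_jz_j}{z_y}.
\]
If $D'$ is $D$ with one outcome changed from $y$ to $y'$, then $P_{D'}=P_D\,z_y/z_{y'}$, and so
\[
P_D+bP_{D'}=P_D\cdot\frac{z_{y'}+bz_y}{z_{y'}} .
\]
In both cases the last factor is the factor of a legal record. Thus $f_D+bf_{D'}=f_{D''}$ for some dataset $D''$. By Claim~\ref{clm:real}, the quotient $f_D/f_{D'}$ takes no negative real value on $\Omega$.

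Let $A_D(\zeta)=m\arg\zeta+\sum_l\arg(\zeta+x_l)$, with principal arguments. This is a continuous argument of $f_D$ on $\Omega$. The difference $A_D-A_{D'}$ vanishes on the positive axis and never equals $\pm\pi$. Since $\Omega$ is connected, $|A_D-A_{D'}|<\pi$ throughout $\Omega$. Now let $\zeta\to-x$ from the upper half-plane, where $-x$ is a zero of neither function. Then $A_D(\zeta)\to\pi\nu_D(x)$, and likewise for $D'$. This proves the claim for all but finitely many $x$, and right-continuity gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Consider two variables of the form~\eqref{eq:bern} whose counting functions satisfy $\nu\le\nu'$. We claim that the second stochastically dominates the first. Add the same integer to both so that $m,m'\ge0$, and regard each constant as that many Bernoulli variables with $x_l=0$. Sort the two lists of $x_l$ in increasing order. Then $\nu\le\nu'$ says that the second list is at least as long as the first, and that $x_l'\le x_l$ for each index $l$ of the first. Hence $p_l'\ge p_l$, which gives the domination.

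By Claim~\ref{clm:interlace}, it follows that $\Delta_{D',\theta}$ lies between $\Delta_{D,\theta}-1$ and $\Delta_{D,\theta}+1$ in the stochastic order. The quantile coupling then has the required property.

For the variance, let $\omega(x)=xe^\theta/(x+e^\theta)^2$. This function rises from $0$ to $1/4$ and returns to $0$. Therefore $V_D(\theta)=\sum_l\omega(x_l)=-\int_0^\infty\omega'(x)\nu_D(x)\,dx$, and $|V_D(\theta)-V_{D'}(\theta)|\le\int_0^\infty|\omega'|=1/2$.
\end{proof}

\begin{corollary}[Critical values]\label{cor:crit}
Fix $\gamma\in(0,1)$ and an independent noise variable $L'$ with a positive density. Define $h_D(\theta)$ by
\begin{equation}\label{eq:h}
\prob\big(\Delta_{D,\theta}+L'>h_D(\theta)\big)=\gamma .
\end{equation}
Then $|h_D(\theta)-h_{D'}(\theta)|\le1$ for all $D\sim D'$. Moreover, if $D$ is drawn from the model with parameter $\theta$ and $L$ is an independent copy of $L'$, then $\prob(L>h_D(\theta)\mid M)=\gamma$.
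\end{corollary}
\begin{proof}
The first statement follows from the coupling. For the second, $T+h_D(\theta)$ is the upper $\gamma$-quantile of $T^*+L'$, so it depends on $D$ only through $M$. Given $M$, the variable $T+L$ has the same law as $T^*+L'$.
\end{proof}

\section{Exact tests and confidence intervals for the adjusted ratio}\label{sec:inference}

\subsection{A private exact test}\label{subsec:test}
The algorithm \textit{PrivateExactTest$_\eps(D)$} tests $\theta\le\theta_0$ as follows. It computes $h_D(\theta_0)$ from~\eqref{eq:h}, with $\gamma=\alpha$ and Tulap noise of parameter $\eps$. It then draws a Tulap variable $L$ and rejects if $L>h_D(\theta_0)$. In other words, it compares $T+L$ with its exact conditional critical value, computed from the unperturbed margins.

\begin{theorem}[Private exact test]\label{thm:test}
Let $\eps>0$, $\alpha\in(0,1)$, and $\theta_0\in\R$. Then \textit{PrivateExactTest}$_\eps$ is $\eps$-DP, and on every design it has the following properties.
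\begin{enumerate}
\item It is unbiased and has exact size $\alpha$.
\item At every parameter with $\theta=\theta_0+\tau$, $\tau>0$, its power is at least that of any test of exact size $\alpha$, private or not, minus $\tau/\eps$.
\item At every such parameter, its power is at least that of any $(\eps/2)$-DP test of exact size $\alpha$ that depends on datasets only through the sufficient statistic $(M,T)$.
\item For the stratified odds ratio, the comparison in part 3 holds for every $(\eps/2)$-DP test of exact size $\alpha$, even one that treats the design as public and protects only the outcomes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{App:test}. Briefly, privacy and size come from Corollary~\ref{cor:crit}. For part 2, note that if the alternative also tilted the noise by $e^{\tau L}$, then $T+L$ would be sufficient and no power would be lost. So the loss is at most the distance between the noise and its tilt. For parts 3 and 4, two steps between neighbors suffice to raise $T$ by one while keeping the margins. This reduces the comparison to the one-dimensional problem solved in~\cite{AS}.

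Now consider a single $2\times2$ table with $X$ exposed and $Y$ unexposed cases. The semi-private UMPU test of~\cite[Theorem 5.2]{AV} for $\eps$-DP rejects with probability $F_\eps(X-Y-c(X+Y))$. Here $F_\eps$ is the Tulap distribution function, and $c$ is chosen to give conditional size $\alpha$.

\begin{corollary}[The price of the semi-private benchmark]\label{cor:AV}
For all group sizes, \textit{PrivateExactTest}$_{2\eps}$ with $\theta_0=0$ is uniformly at least as powerful as this semi-private test. If $e^{2\eps}\alpha\le1/2$ and $\eps'<2\eps$, there are group sizes for which no level-$\alpha$, $\eps'$-DP test has this property.
\end{corollary}

\subsection{Confidence interval for the adjusted ratio}\label{subsec:CI}
Fix $\eps\in(0,1]$, a level $\alpha\in(0,1)$, and a failure probability $\beta\in(0,1/2)$. Put $\lambda=\eps/7$. In this subsection, $h_D$ is defined by~\eqref{eq:h} with $\gamma=\alpha/2$ and $\Lap(1/\lambda)$ noise. An analyst who sees $M$ exactly, together with $T+L$, can invert the conditional tests and report the lower confidence bound
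\[
\ell_D(L)=\sup\{\theta:h_D(\theta)<L\}\in[-\infty,\infty].
\]
We call it the \emph{semi-private bound}. Theorem~\ref{thm:test} does not make it private, because it reveals the results of a continuum of tests. We show that it can nonetheless be published unchanged, with high probability, whenever the data are informative. Define
\[
\rho=\frac\beta8,\qquad q(\theta)=\frac{\rho}{\pi(1+\theta^2)},\qquad s_D(\theta)=q(\theta)\big(e^{\lambda V_D(\theta)}-1\big),\qquad s_D(\pm\infty)=0 .
\]
The algorithm \textit{PrivateLowerBound$(D)$} proceeds as follows.
\begin{enumerate}
\item Draw $L\sim\Lap(1/\lambda)$ and compute $\ell=\ell_D(L)$.
\item With probability $\rho$, draw a standard Cauchy variable $Z$, and return $Z$ if $Z<\ell$ and $-\infty$ if not.
\item With the remaining probability $1-\rho$, return $\ell$ with probability $s_D(\ell)/(1+s_D(\ell))$, and $-\infty$ otherwise.
\end{enumerate}
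Let $\bar D$ be $D$ with the options $+1$ and $-1$ exchanged, which reverses the sign of $\theta$. The algorithm \textit{PrivateExactCI$_\eps(D)$} uses two independent runs and returns
\[
\big[\textit{PrivateLowerBound}(D),\ -\textit{PrivateLowerBound}(\bar D)\big].
\]

\begin{theorem}[Private exact confidence interval]\label{thm:CI}
\textit{PrivateExactCI}$_\eps$ is $\eps$-DP. On every design and for all parameter values, it covers $\theta$ with probability at least $1-\alpha$.

Moreover, there is a constant $C$, depending only on $\alpha$, with the following property. Let $D$ be any dataset whose conditional estimate $\hth$ and standard error $\sigma$ satisfy
\begin{equation}\label{eq:informative}
\sigma^2\log\frac{2+|\hth|}{\beta}\le\frac\eps C .
\end{equation}
Then, with probability at least $1-\beta$ over the algorithm's randomness, both runs return their semi-private bounds, and each endpoint is within
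\[
C\sigma^2\log(1/\beta)/\eps
\]
of the corresponding endpoint of the classical exact interval. The classical endpoints are within $C\sigma^2$ of $\hth\pm\Phi^{-1}(1-\alpha/2)\,\sigma$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

The proof is in Appendix~\ref{App:CI}. In short, the output never exceeds $\ell$, which gives coverage. The density of $\ell$ is a Laplace density evaluated at $h_D(\theta)$, times the Jacobian $h_D'(\theta)$. We show that this Jacobian equals $V_D(\theta)$ up to a factor $e^{\pm\lambda}$. The two parts of Theorem~\ref{thm:sens} therefore control the two factors wherever $V_D$ is large. Step 3 suppresses the output where $V_D$ is small, as a smooth form of propose-test-release~\cite{DL}. Step 2 hides what remains. It adapts the idea of obtaining pure privacy by mixing in a fixed distribution (see, e.g.,~\cite{Purify}); we truncate that distribution at $\ell$ so that coverage is preserved.

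\subsection{The error from privacy is the sampling variance divided by the budget}\label{subsec:connection}
For fixed $\alpha$ and $\beta$, and under~\eqref{eq:informative}, Theorem~\ref{thm:CI} says that privacy multiplies the width of the exact interval by $1+O(\sigma/\eps)$. The number of strata, the cell sizes, and the shape of the comparison network matter only through $\sigma$. The theorem also shows that the midpoint of the private interval is within $O(\sigma^2/\eps)$ of $\hth$. This sample accuracy is optimal, and not only in the worst case.

\begin{claim}[Lower bound around each dataset]\label{clm:lower}
Let $\eps\le1$, and let $D$ have standard error $\sigma\le\sqrt\eps$. One can add $\lfloor1/\eps\rfloor$ records to obtain a dataset $D'$, with standard error at most $\sqrt e\,\sigma$, such that the following holds. On one of $D$ and $D'$, any given $\eps$-DP estimator differs from the conditional estimate by more than $\sigma^2/(26\eps)$ with probability at least $1/4$.
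\end{claim}

These guarantees do not extend to every logistic model. They fail as soon as an arbitrary pattern of exposure is adjusted for two additive factors.

\begin{claim}[Two additive factors]\label{clm:two}
Let $K\ge2$ and $\alpha<1/2$. There are logistic models with a binary exposure and two additive $K$-level factors, and an alternative with log odds ratio $\tau=\frac2K\log\frac{1-\alpha}\alpha$, with the following property. The non-private conditional test of $\theta\le0$ has power arbitrarily close to $1-\alpha$, while every level-$\alpha$, $\eps$-DP test has power at most $e^\eps\alpha$.
\end{claim}

Both claims are proved in Appendix~\ref{App:missing}.

\section{Computation}\label{sec:comp}
Both algorithms access the data only through $f_D$, which is also what the non-private exact methods compute. For stratified tables, $f_D$ is a product of one hypergeometric factor per stratum and takes $O(n^2)$ arithmetic operations. The test then needs one tail probability, and each endpoint of the interval is the root of one monotone equation. Our analysis assumes exact real arithmetic, and we have not carried out a numerical study.

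For general designs the coefficients of $f_D$ include permanents, and we do not claim a polynomial running time. For a valid private test, however, samples suffice, as in~\cite{KS}. Draw $B\ge1/\alpha$ independent copies of $\Delta_{D,\theta_0}+L'$, and reject if $L$ exceeds the $j$-th largest, where $j=\lfloor\alpha(B+1)\rfloor$. Exchangeability given $M$ makes the size $j/(B+1)\le\alpha$. Under the coupling of Theorem~\ref{thm:sens} the threshold moves by at most one between neighbors, so this test is also $\eps$-DP.

\appendix

\section{Additional background}\label{App:background}
Besides basic composition and group privacy, we use the following results.

\begin{fact}[{\cite{COSW}; \cite[Lemma 2.4]{Wagner}, after rotating the half-plane}]\label{fact:stable}
Consider the polynomials that either vanish identically, or have no zero at which all variables have positive real part. This class is closed under partial differentiation and under setting a variable to $0$.
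\end{fact}

\begin{fact}[Efron~\cite{Efron}, combined with Strassen~\cite{Strassen}]\label{fact:efron}
Let a random vector have independent coordinates, each with a log-concave mass function on a finite interval of integers. Let $t$ and $t+1$ be possible values of the sum of the coordinates. The conditional laws given these two values can be coupled so that the second vector equals the first with one coordinate increased by one.
\end{fact}

\begin{fact}[Berry--Esseen]\label{fact:BE}
If $X$ is a shifted sum of independent Bernoulli variables, with mean $\mu$ and variance $V>0$, then $\sup_x|\prob(X\le x)-\Phi((x-\mu)/\sqrt V)|\le1/\sqrt V$.
\end{fact}

\begin{fact}[Pinsker; Bretagnolle--Huber]\label{fact:BH}
Total variation distance and Kullback--Leibler divergence satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$.
\end{fact}

\section{The private exact test}\label{App:test}

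A shift of at most one changes the Tulap density by a factor of at most $e^\eps$, so $F_\eps(u+1)\le\Psi_\eps(F_\eps(u))$. A unit step to the right multiplies the density by exactly $e^\eps$ to the left of $-1/2$, and by exactly $e^{-\eps}$ to the right of it. Integrating over the left tail when $u\le-1/2$, and over the right tail otherwise, gives equality:
\begin{equation}\label{eq:tulap}
F_\eps(u+1)=\Psi_\eps(F_\eps(u))\qquad\text{for all }u .
\end{equation}
The following is the comparison argument of~\cite{AS}.

\begin{claim}\label{clm:NP}
Let $Q_0$ be a distribution whose support is a finite progression with step one, and let $Q_1(t)\propto e^{\tau t}Q_0(t)$ with $\tau>0$. Let $\varphi(t)=F_\eps(t-c)$, and let $\psi$ take values in $[0,1]$ and satisfy $\psi(t+1)\le\Psi_\eps(\psi(t))$ on the support. If $\E_{Q_0}\psi=\E_{Q_0}\varphi$, then $\E_{Q_1}\psi\le\E_{Q_1}\varphi$.
\end{claim}
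\begin{proof}
Since $\Psi_\eps$ is increasing, \eqref{eq:tulap} shows that $\psi(t)\le\varphi(t)$ implies $\psi(t+1)\le\varphi(t+1)$. Let $t_0$ be the first point with $\psi(t_0)\le\varphi(t_0)$, and let $r=Q_1(t_0)/Q_0(t_0)$. Then $(\varphi(t)-\psi(t))(Q_1(t)-rQ_0(t))\ge0$ for every $t$. Summing over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By Corollary~\ref{cor:crit}, the variable $L-h_D(\theta_0)$ is $\eps$-DP, and the test reports its sign.

\emph{Part 1.} The same corollary gives conditional size $\alpha$. By symmetry of the noise, the rejection probability is $\varphi=F_\eps(T-c(M))$, where $c(M)=T+h_D(\theta_0)$ depends only on the margins. This is increasing in $T$, and the law of $T$ given $M$ is stochastically increasing in $\theta$. Hence the test is unbiased.

\emph{Reduction to fixed margins.} Let $\psi$ be any test of exact size $\alpha$. Then
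\[
\sum_{s}\big(\E_{\theta_0}[\psi\mid(S_2,\dots,S_k)=s]-\alpha\big)\,C_s\exp\Big(\sum_{j\ge2}\eta_js_j\Big)=0\qquad\text{for all }\eta_2,\dots,\eta_k,
\]
where the sum is over the finitely many possible values $s$, and $C_s>0$. Distinct exponentials are linearly independent, so $\psi$ has conditional size $\alpha$ given each $M$. It suffices to compare powers given $M$ and then average. Fix $M$, and let $Q_0$ and $Q_1$ be the conditional laws of $T$ under $\theta_0$ and $\theta_0+\tau$. By~\eqref{eq:bern}, their support is a progression with step one. Let $\bar\psi(t)=\E[\psi\mid M,T=t]$, which does not depend on the parameters.

\emph{Part 2.} We may assume $\tau<\eps$. Let $g$ be the $\Lap(1/\eps)$ density, and let $g_\tau(u)=(1-\tau^2/\eps^2)e^{\tau u}g(u)$ be its normalized tilt. Consider testing $Q_0\times g$ against $Q_1\times g_\tau$ from a pair $(T,U)$. The likelihood ratio is an increasing function of $T+U$. By the Neyman--Pearson lemma, the size-$\alpha$ test $\{T+U>c'\}$ has power at least $\E_{Q_1}\bar\psi$ under $Q_1\times g_\tau$.

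Since $g$ has mean zero, $\mathrm{KL}(g\,\|\,g_\tau)=-\log(1-\tau^2/\eps^2)$, and Fact~\ref{fact:BH} gives $\mathrm{TV}(g,g_\tau)\le\tau/\eps$. Thus the function $\psi_1(t)=\prob_{U\sim g}(t+U>c')$ satisfies
\[
\E_{Q_0}\psi_1=\alpha,\qquad\E_{Q_1}\psi_1\ge\E_{Q_1}\bar\psi-\tau/\eps .
\]
It also satisfies $\psi_1(t+1)\le\Psi_\eps(\psi_1(t))$. Claim~\ref{clm:NP} therefore gives $\E_{Q_1}\varphi\ge\E_{Q_1}\psi_1$.

\emph{Part 3.} Let $D_t$ and $D_{t+1}$ be datasets with margins $M$ and statistics $t$ and $t+1$. Let $w^\circ$ be the indicator vector of $\{+1,-1\}$. Add the record $(w^\circ,+1)$ to $D_t$, and the record $(w^\circ,-1)$ to $D_{t+1}$. The resulting datasets have the same margins and the same statistic $t+1/2$, so $\psi$ takes the same value on them. Two applications of $(\eps/2)$-DP give $\bar\psi(t+1)\le\Psi_\eps(\bar\psi(t))$, and Claim~\ref{clm:NP} applies.

\emph{Part 4.} Given $M$ and $T=t$, the outcome vector is uniform among those compatible with these values. So the numbers of exposed cases in the strata are independent hypergeometric variables conditioned on their sum. Given these numbers, the cases form independent uniformly random subsets of the exposed and the unexposed group of each stratum.

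Hypergeometric laws are log-concave. By Fact~\ref{fact:efron}, we can couple the numbers of exposed cases under $T=t$ and $T=t+1$ so that they differ by one in a single stratum. In that stratum, turn a uniformly random exposed non-case into a case, and a uniformly random unexposed case into a non-case. The subsets remain uniform. This couples the two conditional laws so that exactly two outcomes differ. Taking expectations in the two linear inequalities given by group privacy yields $\bar\psi(t+1)\le\Psi_\eps(\bar\psi(t))$, and Claim~\ref{clm:NP} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:AV}]
With $X+Y$ fixed, raising $T$ by one raises $X-Y$ by two. By~\eqref{eq:tulap}, the semi-private test satisfies $\psi(t+1)=\Psi_\eps(\Psi_\eps(\psi(t)))\le\Psi_{2\eps}(\psi(t))$. Claim~\ref{clm:NP} gives the first statement.

For the second, take one exposed individual with risk $p_x$ and $m$ unexposed individuals with risk $p_y$. Given $X+Y=1$, the null probability of $X=1$ is $1/(m+1)$. As $m\to\infty$, the semi-private rejection probability at $(X,Y)=(0,1)$ therefore tends to $\alpha$. At $(1,0)$ it tends to $\Psi_\eps(\Psi_\eps(\alpha))=e^{2\eps}\alpha$. Choosing $m$ large, and then $p_x$ near $1$ and $p_y$ near $0$, makes its power exceed $e^{\eps'}\alpha$. On the other hand, the alternative $(p_x,p_y)$ differs from the null $(p_y,p_y)$ only in the law of one outcome. So any level-$\alpha$, $\eps'$-DP test has power at most $e^{\eps'}\alpha$.
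\end{proof}

\section{Confidence interval for the adjusted ratio}\label{App:CI}

Let $g$ and $G$ be the density and the distribution function of $\Lap(1/\lambda)$, and let $\bar G=1-G$. The logarithms of $g$, $G$, and $\bar G$ are $\lambda$-Lipschitz; in particular, $g\le\lambda\bar G$. Put $c_\lambda=(1-e^{-\lambda})/\lambda$, so that $2/3\le c_\lambda\le1$.

\begin{claim}[The Jacobian]\label{clm:jac}
The function $h_D$ is continuously differentiable, and $c_\lambda V_D\le h_D'\le e^\lambda c_\lambda V_D$.
\end{claim}
\begin{proof}
Write $\Delta=\Delta_{D,\theta}$ as in~\eqref{eq:bern}. The value $h_D(\theta)$ solves $\Gamma(\theta,h)=\alpha/2$, where $\Gamma(\theta,h)=\E\,\bar G(h-\Delta)$. This function is continuously differentiable, with $\partial_h\Gamma=-\E\,g(h-\Delta)<0$. Differentiating in each $p_l$ gives
\[
\partial_\theta\Gamma=\sum_lp_l(1-p_l)\;\E\int_0^1g(h-\Delta+B_l-u)\,du .
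\]
The integrand is within a factor $e^{\pm\lambda|B_l-u|}$ of $g(h-\Delta)$. For either value of $B_l$, the integral therefore lies between $c_\lambda\,g(h-\Delta)$ and $e^\lambda c_\lambda\,g(h-\Delta)$. Since $\sum_lp_l(1-p_l)=V_D(\theta)$, the implicit function theorem completes the proof.
\end{proof}

In particular $h_D$ is continuous and nondecreasing, so for every real $\theta$,
\begin{equation}\label{eq:invert}
\theta<\ell_D(L)\iff h_D(\theta)<L .
\end{equation}

\begin{claim}[Privacy of one endpoint]\label{clm:priv}
\textit{PrivateLowerBound} is $(7\lambda/2)$-DP.
\end{claim}
\begin{proof}
Fix $D\sim D'$. The output has a density on $\R$ and an atom at $-\infty$, and we treat them separately. For a fixed $q=q(\theta)\in(0,1)$ and for $v\ge0$, write
\[
s(v)=q(e^v-1),\qquad a(v)=\frac{s(v)}{1+s(v)},\qquad\kappa(v)=v\,a(v).
\]

\emph{The density.} By~\eqref{eq:bern}, $V_D$ is either positive everywhere or identically zero. In the first case, the finite part of $\ell_D(L)$ has density $g(h_D(\theta))h_D'(\theta)$. In the second, Step 3 always returns $-\infty$. In both cases, using~\eqref{eq:invert} for Step 2, the density of the output at $\theta$ is
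\[
p_D(\theta)=(1-\rho)\,g(h_D(\theta))\,h_D'(\theta)\,a(\lambda V_D(\theta))+q\,\bar G(h_D(\theta)).
\]
Define
\[
R(h,v)=\frac{(1-\rho)c_\lambda}{\lambda}\,g(h)\,\kappa(v)+q\,\bar G(h).
\]
By Claim~\ref{clm:jac}, the ratio $p_D(\theta)/R(h_D(\theta),\lambda V_D(\theta))$ lies in $[1,e^\lambda]$. The function $\log R$ is $\lambda$-Lipschitz in $h$, because $\log g$ and $\log\bar G$ are.

We next show that $\log R$ is $3$-Lipschitz in $v$. For $v>0$,
\[
0\le\frac{a'(v)}{a(v)}=\frac{e^v}{(e^v-1)(1+s(v))}\le1+\frac1v ,
\]
so $0\le\kappa'\le\kappa+2a$. Also $a-\kappa=(1-v)a\le q$. This is trivial for $v\ge1$, and for $v<1$ it follows from $a\le qe^v$ and $(1-v)e^v\le1$. Hence $0\le\kappa'\le3\kappa+2q$. Since $g\le\lambda\bar G$, we can write $R(h,v)=\bar G(h)(u\kappa(v)+q)$, where $u\in[0,1]$ does not depend on $v$. It follows that $0\le\partial_vR\le3R$.

By Corollary~\ref{cor:crit} and Theorem~\ref{thm:sens}, passing from $D$ to $D'$ changes $h$ by at most $1$ and $v$ by at most $\lambda/2$. Therefore
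\[
p_D(\theta)\le e^{\lambda+\lambda+3\lambda/2}\,p_{D'}(\theta).
\]

\emph{The atom.} Let $\chi_D=\log(1+s_D)$. It is continuous on $[-\infty,\infty]$, because $V_D$ is bounded and $q(\theta)\to0$ as $\theta\to\pm\infty$. The output is $-\infty$ with probability
\begin{equation}\label{eq:atom}
\rho\;\E\,G(h_D(Z))+(1-\rho)\,\E\exp\big(-\chi_D(\ell_D(L))\big).
\end{equation}
The first term changes by a factor of at most $e^\lambda$ between $D$ and $D'$.

For the second term, note that $1+s(v)\ge qe^v$, so the derivative of $\log(1+s(v))$ lies in $[0,1]$. This gives $|\chi_D-\chi_{D'}|\le\lambda/2$ everywhere. We also have $|(\log q)'|\le1$ and $a(v)\le1-e^{-v}\le v$. Together with~\eqref{eq:selfc} and Claim~\ref{clm:jac}, these give
\begin{equation}\label{eq:chi}
|\chi_D'|\le a(\lambda V_D)+\lambda|V_D'|\le2\lambda V_D\le3\lambda h_D' .
\end{equation}
Now fix $L$, and let $\ell=\ell_D(L)$ and $\ell'=\ell_{D'}(L)$. If $\ell<\theta<\ell'$, then~\eqref{eq:invert} gives $h_{D'}(\theta)<L\le h_D(\theta)$, so $h_D(\theta)\in[L,L+1]$. If $\ell'<\theta<\ell$, then similarly $h_D(\theta)\in[L-1,L]$. In either case $h_D$ increases by at most $1$ between $\ell$ and $\ell'$, including when they are infinite. Integrating~\eqref{eq:chi} gives
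\[
|\chi_D(\ell)-\chi_{D'}(\ell')|\le|\chi_D(\ell)-\chi_D(\ell')|+\lambda/2\le7\lambda/2 .
\]
So the second term of~\eqref{eq:atom} changes by a factor of at most $e^{7\lambda/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CI}]
The map $D\mapsto\bar D$ preserves neighbors. By Claim~\ref{clm:priv} and composition, the interval is $7\lambda=\eps$-DP.

\emph{Coverage.} The output of \textit{PrivateLowerBound} never exceeds $\ell_D(L)$. By~\eqref{eq:invert} and Corollary~\ref{cor:crit}, $\ell_D(L)$ exceeds the true $\theta$ with probability $\alpha/2$. The dataset $\bar D$ follows the model with parameter $-\theta$, so the same argument applies to the upper endpoint.

\emph{Accuracy.} By symmetry we treat only the lower endpoint, and we drop the subscript $D$. Constants in $O(\cdot)$ depend only on $\alpha$, and $C$ is chosen large compared with them. In particular, \eqref{eq:informative} makes $\sigma$ as small as we need. Let
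\[
z=\Phi^{-1}(1-\alpha/2),\qquad\theta_1=\hth-z\sigma,\qquad I=[\hth-1,\hth+1].
\]
By~\eqref{eq:selfc}, $e^{-|u|}\le\sigma^2V(\hth+u)\le e^{|u|}$. On $I$ we thus have $V\ge1/(e\sigma^2)$ and, by Claim~\ref{clm:jac}, $h'\ge1/(5\sigma^2)$. Since $\mu'=V$ and $\mu(\hth)=0$, we also have
\begin{equation}\label{eq:local}
\mu(\hth+u)=u/\sigma^2+O(1),\qquad\sqrt{V(\hth+u)}=1/\sigma+O(1)\qquad\text{for }|u|\le(z+1)\sigma .
\end{equation}

We first locate the classical endpoint. Let $\theta=\theta_1+t\sigma^2$ with $|t|\sigma\le1$. By Fact~\ref{fact:BE} and~\eqref{eq:local},
\[
\prob(\Delta_\theta\ge0)=\Phi(-z+t\sigma)+O(\sigma).
\]
For a large enough constant $t_0$, this is below $\alpha/2$ at $t=-t_0$ and above $\alpha/2$ at $t=t_0$. It is increasing in $\theta$, so the classical lower endpoint is $\theta_1+O(\sigma^2)$.

We next show that, at every $\theta$,
\begin{equation}\label{eq:quantile}
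h=\mu+z\sqrt V+O(1/\lambda).
\end{equation}
By Fact~\ref{fact:BE} and $\E|L'|=1/\lambda$, the distribution function of $\Delta_\theta+L'$ is uniformly within $\xi=2/(\lambda\sqrt V)$ of that of $\mathcal N(\mu,V)$. If $\xi\le\alpha/4$, then $(h-\mu)/\sqrt V=z+O(\xi)$, because $\Phi^{-1}$ is Lipschitz on $[1-3\alpha/4,1-\alpha/4]$. If $\xi>\alpha/4$, then $\sqrt V=O(1/\lambda)$, and Chebyshev's inequality gives $h-\mu=O(1/\lambda)$. This proves~\eqref{eq:quantile}. Combining it with~\eqref{eq:local} at $u=-z\sigma$ gives $h(\theta_1)=O(1/\lambda)$.

With probability $1-\beta/8$ we have $|L|\le\log(8/\beta)/\lambda$, and then $|L-h(\theta_1)|\le r$ for some $r=O(\log(1/\beta)/\eps)$. By~\eqref{eq:informative}, $z\sigma+5\sigma^2r\le1$. The lower bound on $h'$ now shows that $\ell=\ell_D(L)$ lies in $I$ and satisfies $|\ell-\theta_1|\le5\sigma^2r$. Hence $\ell$ is within $O(\sigma^2\log(1/\beta)/\eps)$ of the classical endpoint.

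It remains to bound the chance that $\ell$ is not returned. Step 2 is taken with probability $\beta/8$. For $\ell\in I$, Step 3 returns $-\infty$ with probability
\[
\frac1{1+s_D(\ell)}\le\frac{e^{-\lambda V(\ell)}}{q(\ell)}\le\frac{8\pi(2+|\hth|)^2}{\beta}\exp\Big(-\frac{\eps}{7e\sigma^2}\Big)\le\frac\beta8 ,
\]
where the last inequality is~\eqref{eq:informative} with $C$ large. Each endpoint therefore fails with probability at most $3\beta/8$.
\end{proof}

\section{Missing proofs}\label{App:missing}

\subsection{Claim~\ref{clm:counts}}
\begin{proof}
Only the noisy counts of exposed individuals depend on $\theta$. Each has density $pg_1+(1-p)g_0$, where $g_0$ and $g_1$ are Laplace densities centered at $0$ and $1$, and $p=e^\theta/(1+e^\theta)$. We have $|p-1/2|\le|\theta|/4$ and $|g_1-g_0|\le\eps(g_0+g_1)/2$. The $\chi^2$-divergence from the case $\theta=0$, and hence the KL divergence, is therefore at most $\theta^2\eps^2/16$ per stratum. For $\theta=2/(\eps\sqrt K)$ the total is at most $1/4$, so the total variation distance is at most $8^{-1/2}$. The two error probabilities thus sum to at least $1-8^{-1/2}>0.6$.
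\end{proof}

\subsection{Claim~\ref{clm:lower}}
\begin{proof}
Let $r=\lfloor1/\eps\rfloor$, so that $1/(2\eps)\le r\le1/\sigma^2$. Add $r$ records with outcome $+1$ and weights $w_1=e^{-\hth}$, $w_{-1}=1$, and zero elsewhere. Each multiplies $f_D(\zeta)$ by $e^{-\hth}+1/\zeta$. Hence $V_{D'}\ge V_D$, and
\[
\mu_{D'}(\hth+u)=\mu_D(\hth+u)-\frac r{1+e^u}.
\]
By~\eqref{eq:selfc}, $1-e^{-u}\le\sigma^2\mu_D(\hth+u)\le e^u-1$ for $u\ge0$. So $\mu_{D'}(\hth+u)$ is negative at $u=0$ and positive at $u=1$. Its root $u\in(0,1)$ satisfies $(e-1)u\ge\sigma^2r/(1+e)$, which gives $u>\sigma^2/(13\eps)$. At this root $V_{D'}\ge1/(e\sigma^2)$, which bounds the standard error of $D'$.

Let $E$ and $E'$ be the events that the output is within $\sigma^2/(26\eps)$ of $\hth$ and of $\hth+u$, respectively. They are disjoint. If $E'$ has probability at least $3/4$ on $D'$, then by group privacy it has probability at least $3/(4e)>1/4$ on $D$. In that case $E$ fails on $D$ with probability greater than $1/4$.
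\end{proof}

\subsection{Claim~\ref{clm:two}}
\begin{proof}
Use $2K$ cells of a $K\times K$ grid, arranged in a cycle. Cell $2i-1$ is $(i,i)$ and is exposed. Cell $2i$ is $(i,i+1)$, with indices modulo $K$, and is unexposed. The log-odds $\xi_j$ in cell $j$ are the sum of a row effect, a column effect, and $\theta$ if the cell is exposed. Every vector $\xi\in\R^{2K}$ arises in this way, with $K\theta=\sum_j(-1)^{j+1}\xi_j$.

Place one individual in cell $1$ and $m$ individuals in every other cell. Let $A=\log\frac{1-\alpha}\alpha$, and take the alternative with $\xi_1=\xi_3=A$ and all other $\xi_j=0$. It has $\theta=2A/K$. Replacing $\xi_1$ by $-A$ gives $\theta=0$ and changes the law of only one outcome. So every level-$\alpha$, $\eps$-DP test has power at most $e^\eps\alpha$.

Given the row and column totals of cases, the case counts are determined by the outcome in cell $1$. Let $x_j$ be the counts when that individual is not a case. Making her a case adds one to every odd cell and subtracts one from every even cell. Under $\theta=0$, the conditional odds that she is a case are therefore
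\[
\prod_{j>1\text{ odd}}\frac{m-x_j}{x_j+1}\ \prod_{j\text{ even}}\frac{x_j}{m-x_j+1}.
\]
When the data come from the alternative and $m\to\infty$, these odds converge in probability to $e^{-A}=\alpha/(1-\alpha)$. In the limit, the conditional test of size $\alpha$ thus rejects exactly when she is a case, which has probability $1-\alpha$.
\end{proof}

\end{document}
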